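# Near-Optimal Adaptive Seeding without Submodularity: Lazy Evaluation in Symmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Dynamic Independent Cascade model of Tong, Wu, Tang and Du, seeds are chosen adaptively, may refuse, and may be tried again. Those authors obtain the ratio $1-1/e$ with a greedy strategy and accelerate it by examining fewer candidates. We ask how many candidates must be examined to imitate the *optimal* strategy. When mean propagation probabilities are the same in both directions, we show that $\mathrm{poly}(B/\varepsilon)$ candidates per decision suffice, where $B$ is the budget, however large the network is. This gives a strategy with ratio $1-\varepsilon$ against the fully adaptive optimum, in time $(2B/\varepsilon)^{O(B)}$ times a fixed polynomial in the network size. The method also maximizes any nondecreasing $[0,1]$-valued utility of the spread to within $\varepsilon$, including the probability of reaching a quota. The main tool is a lower-tail bound, valid for bond percolation on every graph, for the number of clusters that meet a given set. Under Gap-ETH, neither the symmetry nor an exponential dependence on $B$ can be removed.

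## 1 Introduction

A company that hands out free samples one at a time can watch each cascade before choosing the next recipient. Tong, Wu, Tang and Du [1] formalize such campaigns in the Dynamic Independent Cascade (DIC) model. They show that it is best to wait for each cascade to end, and that the greedy strategy A-Greedy then earns at least $1-1/e$ of the optimum. They use two devices to reduce its cost. Lazy evaluation keeps an upper bound for each node and refreshes only the largest bounds. Their heuristic H-Greedy discards nodes of low individual influence.

Both devices rest on the idea that few nodes need a close look, and both are applied only to the greedy score. The score used by an optimal strategy is much more expensive, since it includes the optimal value of the rest of the campaign. Examining all $N$ nodes at each of $B$ levels takes time $N^{\Theta(B)}$. We therefore ask:

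> How many nodes must be examined in order to make a nearly optimal seeding decision?

We answer this for *symmetric* networks, in which a tie has the same mean strength in both directions. The co-authorship network in the experiments of [1] is an example. A number of nodes independent of $N$ suffices, even for objectives with no diminishing returns.

### 1.1 Related Work and Technique

The ratio $1-1/e$ is due to Kempe et al. [2] for static seeding and to Golovin and Krause [3] for adaptive seeding. To our knowledge, no better constant against the adaptive optimum was known for general symmetric networks, even in time $f(B)N^{O(1)}$. The sparse sampling of Kearns, Mansour and Ng [4] gives $1-\varepsilon$ in time $(N/\varepsilon)^{O(B)}$.

For *static* seeding in undirected networks, Khanna and Lucier [5] improve the greedy ratio by a small constant, and Schoenebeck and Tao [6] prove APX-hardness. Parameterized approximation schemes are known for coverage problems of bounded VC dimension [7]. De Azevedo and Hennebelle [8] show that adaptivity gains at most a factor $5\sqrt B$ in undirected networks with reliable seeds. No static algorithm can give our guarantee: with two isolated nodes that accept with probability $1/2$ and three attempts, static seeding earns $5/4$ and adaptive seeding earns $11/8$.

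Our algorithm combines lazy evaluation [9, 10] with sparse sampling. Pruning a sampled decision tree with upper bounds is a known technique [11], as is reading the cascades of all nodes from one undirected sample [12]. What is new is the particular upper bound and the proof that it needs few refreshments.

That proof uses two percolation inequalities. Lemma 2 is related to the theorem of Gladkov and Zimin [13] that independent edges cannot simulate a switch joining several nodes at once, and to Hutchcroft's tightness theorem for the largest cluster [14]. Lemma 3 extends an inequality of Gladkov [15, Eq. (14)] from two terminals to any number, with a larger constant. We prove both from scratch.

### 1.2 Contribution

We give a lazy rule that finds a nearly optimal seed after examining $\mathrm{poly}(B/\varepsilon)$ nodes (Theorem 1). We turn it into an approximation scheme for the expected spread and for every bounded nondecreasing utility of the spread (Theorem 2). The adaptive problem nevertheless remains APX-hard in symmetric networks (Theorem 3). For fixed small $\varepsilon$, our dependence $2^{O(B\log B)}$ on the budget is optimal under Gap-ETH up to the logarithm in the exponent.

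Section 2 describes the setting. Section 3 analyzes the lazy rule, Section 4 implements it, and Section 5 proves the lower bounds. Section 6 lists open problems.

## 2 Problem Setting

### 2.1 Symmetric DIC Networks

A DIC network is a directed graph $(V,E)$ with $N\ge2$ nodes. An attempt to seed $v$ costs one unit of the budget $B\ge1$ and succeeds with probability $p_v$. A failed attempt may be repeated. A newly active node $u$ has one chance to activate each inactive neighbor $v$, and succeeds with a probability $X_{(u,v)}$ drawn from a known distribution. All draws and attempts are independent.

As in the analysis of [1, Sec. 3], a strategy sees past outcomes and the probabilities on edges with an active endpoint. It learns nothing about edges between inactive nodes.

**Definition 1.** Let $q_{uv}=\mathbb E X_{(u,v)}$, with $q_{uv}=0$ for a missing edge. The network is *symmetric* if $q_{uv}=q_{vu}$ for all $u,v$.

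Under the seeding pattern $A^*$ of [1], we make one attempt at a time and wait for its cascade to end. The proof of [1, Lemma 1] replays a strategy of any other pattern under $A^*$ with the same final active set. We therefore consider only $A^*$.

*Percolation on* $U\subseteq V$ opens each pair $\{u,v\}\subseteq U$ independently with probability $q_{uv}$. Its connected components are *clusters*, and $C_v$ is the cluster of $v$. A cascade tries each unordered pair at most once. Hence, if $U$ is the inactive set of a symmetric network, a successful seed $v$ activates a set distributed as $C_v$.

We repeatedly use the following fact: conditional on a set $C$ being a cluster, the edges inside $U\setminus C$ keep their original independent law.

### 2.2 Objectives and the Optimal Strategy

We maximize the expectation of $\varphi(\text{final number of active nodes})$, where $\varphi$ is nondecreasing on the nonnegative integers. Let $\mathrm{OPT}$ be the maximum over all adaptive strategies. We treat two cases and measure errors in a unit $\Lambda$.

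- **Spread objective:** $\varphi(x)=x$ and $\Lambda=\mathrm{OPT}$. This is the Adaptive Influence Maximization (AIM) problem of [1].
- **Bounded objective:** $0\le\varphi\le1$ and $\Lambda=1$. The function is given as a table and is constant from $N$ on. A step function gives the probability of reaching a quota.

Let $W_k(U,c)$ be the best expected value of $\varphi(c+\text{number of new activations})$ with $k$ attempts on $U$. It equals $\varphi(c)$ if $k=0$ or $U=\emptyset$. Otherwise

$$
W_k(U,c)=\max_{v\in U}Q(v),\qquad
Q(v)=(1-p_v)W_{k-1}(U,c)+p_v\,\mathbb E\,W_{k-1}(U\setminus C_v,\;c+|C_v|).
\tag{1}
$$

Thus $\mathrm{OPT}=W_B(V,0)$. For the spread objective, $W_k(U,c)=c+W_k(U,0)$.

**Lemma 1.**

(a) $W_k(U,c)$ is nondecreasing in $k$, in $U$ and in $c$.

(b) Let $R$ be the set activated by a strategy with $k$ attempts on $U$. If $C$ is a cluster with positive probability, then
$$\mathbb E[\varphi(c+|R\setminus C|)\mid C\text{ is a cluster}]\le W_k(U\setminus C,c).$$

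*Proof.* Monotonicity in $c$ and $k$ follows from (1) by induction. Backward induction then shows that $W_k$ also bounds procedures that randomize, skip attempts, and see the states of edges with an active endpoint. None of these reveals an edge inside the inactive set.

For $U'\subseteq U$, simulate an optimal strategy for $U'$ on the restriction to $U'$ of the percolation on $U$. If it names a node that is really inactive, make the attempt. Otherwise toss the acceptance coin privately. After an acceptance, the simulated cluster lies in the real active set and can be observed. The real active set always contains the simulated one, which proves (a).

For (b), condition on $C$ and toss privately the coins for attempts inside $C$. This gives a procedure on $U\setminus C$ that activates $R\setminus C$. ∎

Write $\sigma_U(v)=\mathbb E|C_v|$ for percolation on $U$. For the spread objective, Lemma 1 gives

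$$
p_v\sigma_U(v)\le W_1(U,0)\le\Lambda,\qquad W_k(U,0)\le\Lambda\quad(k\le B).
\tag{2}
$$

### 2.3 An Example

Symmetry does not make it safe to discard nodes by individual influence. Let all $p_v=1$. Take a star with $\ell$ leaves and edge probability $B^{-1/2}$, where $\ell$ is large. Add $B$ disjoint cliques of size $\ell/(4B)$ with edge probability one.

Each leaf has influence above $\ell/B$, so the clique nodes are the weakest, with less than a third of the average influence. Seeding the cliques activates $\ell/4$ nodes. Seeding only in the star activates at most $\ell/\sqrt B+B+1$ in expectation. Discarding the weak nodes thus loses a factor of order $\sqrt B$, because the strong nodes owe their influence to a common cluster. Our rule makes use of this sharing.

## 3 Lazy Evaluation of the Optimal Strategy

Fix a state $(U,c,k)$ with $U\neq\emptyset$ and $1\le k\le B$. In (1), the value after an acceptance depends on the cluster, and not on which of its members was seeded. Define the *loss* of a cluster by

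$$
d(C)=W_{k-1}(U,c+|C|)-W_{k-1}(U\setminus C,c+|C|)\in[0,\Lambda].
$$

It is the error made by counting $C$ as activated while leaving it in the network. For a set $Z\subseteq U$ of examined nodes, we allow this error exactly on the clusters that avoid $Z$:

$$
Q_Z(v)=Q(v)+p_v\,\mathbb E[d(C_v);\,C_v\cap Z=\emptyset].
\tag{3}
$$

Here $\mathbb E[Y;\mathcal E]$ means $\mathbb E[Y\mathbf 1_{\mathcal E}]$. We have $Q_Z\ge Q$, with equality on $Z$. In one percolation sample, evaluating $Q_Z$ for *all* nodes involves at most $|Z|$ residual networks besides $U$.

**Rule 1.** Start with $Z_0=\emptyset$. For $i=1,\dots,n$, let $v_i$ maximize $Q_{Z_{i-1}}$ and put $Z_i=Z_{i-1}\cup\{v_i\}$. Seed the node of $Z_n$ with the largest $Q$.

We first prove two percolation inequalities. We then bound the total loss of the clusters meeting $Z$, and deduce a bound on $n$.

### 3.1 Two Percolation Inequalities

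Consider percolation on a finite graph with arbitrary edge probabilities $q=(q_e)$, and fix a node set $Z$. Both proofs take a worst counterexample and vary one edge probability, as follows.

Call an edge *random* if $0<q_e<1$. For a node $z$, let $S_z$ be the set joined to $z$ by edges of probability one. If no random edge leaves $S_z$, then $C_z=S_z$ almost surely, and we call $z$ *settled*.

If $z$ is not settled, choose a random edge $e=\{s,x\}$ with $s\in S_z$ and $x\notin S_z$. Let $\omega^0$ be the percolation with $e$ closed, and define

$$
\mathcal A=\{\text{in }\omega^0,\text{ the cluster of }x\text{ meets }Z\text{ and avoids }z\},\qquad \kappa=\mathbb P(\mathcal A).
$$

Three facts hold.

1. Every expectation is affine in $q_e$. Its derivative, written with a prime, is the expected change caused by opening $e$ in $\omega^0$.
2. Outside $\mathcal A$, opening $e$ almost surely leaves the partition of $Z\cup\{z\}$ into clusters unchanged. In particular, if $\kappa=0$, the law of this partition does not depend on $q_e$.
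3. Conditional on $\mathcal A$, the cluster of $z$ in $\omega^0$ is stochastically contained in the unconditioned cluster $C_z$ under $q$. Indeed, given the cluster of $x$, it is the cluster of $z$ in the graph with those nodes deleted.

**Lemma 2.** Let $|Z|=n$, and let $K$ be the number of clusters meeting $Z$. For $0<\eta\le1/10$,

$$
\mathbb P(K\le \mathbb EK-3\eta n)\le \exp(-\eta^6n).
$$

*Proof.* For $z\in Z$ put $a_z=|C_z\cap Z|$ and $u_z=\mathbb E[1/a_z]$. Then $K=\sum_z1/a_z$ and $\mathbb EK=\sum_zu_z$. Set $\lambda=\eta^5$ and

$$
g=-\lambda\sum_zu_z+\lambda\eta n+4\lambda\eta\sum_zu_z(1-u_z).
$$

We claim that $\mathbb E\exp(-\lambda K)\le\exp(g)$ for all $q$. Since $u_z(1-u_z)\le1/4$, this gives $\mathbb E\exp(\lambda(\mathbb EK-K))\le\exp(2\lambda\eta n)$. Markov's inequality then proves the lemma.

Suppose that $\Phi(q)=\mathbb E\exp(-\lambda K)-\exp(g)$ has a positive maximum on the cube of edge probabilities. Choose a maximizer with the fewest random edges.

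If every unsettled $z\in Z$ has $u_z\le\eta$, then almost surely
$$K\ge\sum_{z\text{ settled}}u_z\ge\mathbb EK-\eta n,$$
and so $\Phi\le0$. Hence some unsettled $z\in Z$ has $u_z>\eta$. Choose $e$ for this $z$ as above. We have $\kappa>0$, since otherwise setting $q_e=0$ gives a maximizer with fewer random edges.

Opening $e$ lowers $K$ by one exactly on $\mathcal A$. Thus $u_y'\le0$ for every $y\in Z$, and $\sum_yu_y'=-\kappa$. On $\mathcal A$, opening $e$ lowers $1/a_z$ by at least $1/(a_z(a_z+1))\ge1/(2a_z^2)$, with $a_z$ measured in $\omega^0$. Fact 3 and Jensen's inequality give

$$
-u_z'\ge\kappa\,\mathbb E\frac1{2a_z^2}\ge\frac{\kappa u_z^2}2\ge\frac{\kappa\eta^2}2.
$$

Consequently,

$$
|g'|\le\lambda(1+4\eta)\kappa\le1.4\lambda\kappa,\qquad
g''=-8\lambda\eta\sum_y(u_y')^2\le-2\lambda^2\kappa^2.
$$

By Fact 1, $\Phi''=-(g''+g'^2)\exp(g)>0$. This is impossible at a maximum with $0<q_e<1$. ∎

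Rare large cascades can carry most of the expected spread. The next lemma shows that they cannot concentrate on the exceptional event of Lemma 2. We write $t\leftrightarrow Z$ if $C_t$ meets $Z$.

**Lemma 3.** Let $\mathcal E$ be any event determined by the partition of $Z$ into clusters. For every node $t$,

$$
\mathbb P(\mathcal E,\ t\leftrightarrow Z)\le3\sqrt{\mathbb P(\mathcal E)}\;\mathbb P(t\leftrightarrow Z).
$$

*Proof.* Write $J=\mathbb P(\mathcal E,t\leftrightarrow Z)$, $M=\mathbb P(t\leftrightarrow Z)$ and $\rho=\mathbb P(\mathcal E)$. Fix $\theta\in(0,1)$. We claim that on the compact set $\{q:M\le\theta\}$,

$$
\Psi:=J-\frac{M\rho}{\theta}-\frac{M(\theta-M)}{1-\theta}\le0.
$$

Otherwise choose a positive maximizer with the fewest random edges. If $M=\theta$, then $\Psi=J-\rho\le0$, so we must have $M<\theta$. If $t$ were settled, this would force $M=J=\Psi=0$. We can therefore choose an edge $e$ as above with $z=t$. As before, $\kappa>0$.

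Opening $e$ newly joins $t$ to $Z$ exactly when $\mathcal A$ holds and $t\not\leftrightarrow Z$ in $\omega^0$. It changes the partition of $Z$ only when $\mathcal A$ holds and $t\leftrightarrow Z$ in $\omega^0$. By Fact 3, $M'\ge\kappa(1-M)>0$ and $|\rho'|\le\kappa M$. Therefore

$$
\Psi''=-\frac{2M'\rho'}{\theta}+\frac{2M'^2}{1-\theta}
\ge2M'\kappa\left(\frac{1-M}{1-\theta}-\frac M\theta\right)>0.
$$

Small changes of $q_e$ preserve $M<\theta$, so this contradicts maximality.

It follows that $J\le M(\rho/\theta+\theta/(1-\theta))$ when $M\le\theta$. The same bound holds when $M>\theta$, because $J\le\rho$. If $\rho>0$, take $\theta=\sqrt\rho/(1+\sqrt\rho)$ to obtain $J\le M(\rho+2\sqrt\rho)$. If $\rho=0$, then $J=0$. ∎

### 3.2 The Total Loss of Many Clusters

From now on, $1/\delta$ is an integer that is at least $10B$, and

$$
\eta=\delta^2,\qquad n=\eta^{-7}=\delta^{-14}.
$$

We first hold the count of earlier activations fixed. For an integer $b\ge0$, let
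$$d_b(C)=W_{k-1}(U,b)-W_{k-1}(U\setminus C,b)\ge0.$$
The symbol $\sum_C$ denotes a sum over the clusters that meet $Z$.

**Lemma 4.** If $Z\subseteq U$ consists of $n$ nodes with $p_z\ge\eta$, then $\mathbb E\sum_Cd_b(C)\le4\eta n\Lambda$.

*Proof.* For the spread objective, $d_b$ does not depend on $b$, and we take $b=0$. Run an optimal strategy for $(U,b,k-1)$ on the same percolation that defines the clusters. Let $R$ be its active set and put $f=\varphi(b+|R|)$. Then $\mathbb Ef=W_{k-1}(U,b)\le\Lambda$.

Multiply the inequality of Lemma 1(b) by the probability that $C$ is a cluster, and sum over the sets $C$ meeting $Z$. This gives

$$
\mathbb E\sum_C\varphi(b+|R\setminus C|)\le\mathbb E\sum_CW_{k-1}(U\setminus C,b).
$$

We also have $\mathbb E\sum_C\bigl(f-\varphi(b+|R\setminus C|)\bigr)\le B\Lambda$. For the spread objective, this sum is at most $|R|$. For a bounded objective, it has at most $B$ nonzero terms, because $R$ is a union of at most $B$ clusters.

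Let $\mathcal E=\{K\le\mathbb EK-3\eta n\}$. Combining the two inequalities,

$$
\mathbb E\sum_Cd_b(C)\le\mathbb E[f\cdot(\mathbb EK-K)]+B\Lambda
\le3\eta n\Lambda+n\,\mathbb E[f;\mathcal E]+B\Lambda.
$$

Since $B\le\eta n/2$, it remains to show that $\mathbb E[f;\mathcal E]\le\eta\Lambda/2$. Lemma 2 gives $\mathbb P(\mathcal E)\le\exp(-1/\eta)$, which settles the bounded case.

For the spread objective, split $R$ according to whether its clusters meet $Z$. By Lemma 3 and (2), the clusters that do contribute at most

$$
\sum_{t\in U}\mathbb P(\mathcal E,t\leftrightarrow Z)
\le3\sqrt{\mathbb P(\mathcal E)}\sum_{z\in Z}\sigma_U(z)
\le\frac{3n\Lambda}{\eta}\sqrt{\mathbb P(\mathcal E)}.
$$

For the others, consider one attempt, with history $H$, inactive set $U'$ and chosen node $v$. Given $H$, the variable $K$ is a known number plus the number of clusters in $U'$ that meet $Z$. Conditioning further on $C_v=C$, where $C\cap Z=\emptyset$, replaces $U'$ by $U'\setminus C$. Deleting nodes outside $Z$ can only increase the number of clusters meeting $Z$. Hence
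$$\mathbb P(\mathcal E\mid H,C_v=C)\le\mathbb P(\mathcal E\mid H).$$
Given $H$, this attempt therefore contributes at most $p_v\sigma_{U'}(v)\mathbb P(\mathcal E\mid H)\le\Lambda\mathbb P(\mathcal E\mid H)$. All attempts together contribute at most $B\Lambda\mathbb P(\mathcal E)$.

In total, $\mathbb E[f;\mathcal E]\le4\eta^{-8}\exp(-1/(2\eta))\Lambda$. This is at most $\eta\Lambda/2$, because $8y^9\le\exp(y/2)$ for $y\ge100$. ∎

### 3.3 The Number of Candidates

**Theorem 1.** For any $v_1,\dots,v_n\in U$, with $Z_i=\{v_1,\dots,v_i\}$, there is an index $i$ such that

$$
Q_{Z_{i-1}}(v_i)-Q(v_i)\le5\delta\Lambda.
\tag{4}
$$

In particular, Rule 1 examines at most $\delta^{-14}$ nodes and selects a node $v$ with $Q(v)\ge W_k(U,c)-5\delta\Lambda$.

*Proof.* If $v_i$ repeats an earlier node or has $p_{v_i}<\eta$, then (4) follows from (3). Otherwise Lemma 4 applies to $Z=Z_n$. Each cluster meeting $Z$ contains a unique first $v_i$. By (3),

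$$
\sum_{i=1}^n\bigl(Q_{Z_{i-1}}(v_i)-Q(v_i)\bigr)\le\mathbb E\sum_Cd(C).
$$

It suffices to bound the right side by $5\delta n\Lambda$. For the spread objective, $d=d_0$, and Lemma 4 does so.

For a bounded objective, divide $[0,1]$ into $1/\delta$ intervals of length $\delta$. Classify the integers $b\ge0$ by the interval containing $W_{k-1}(U,b)$. Let $T$ consist of the least element of each nonempty class. If $c+|C|$ is in the class of $b\in T$, then monotonicity in the count gives

$$
d(C)\le W_{k-1}(U,b)+\delta-W_{k-1}(U\setminus C,b)\le\delta+\sum_{b'\in T}d_{b'}(C).
$$

Lemma 4 now yields $\mathbb E\sum_Cd(C)\le\delta n+4\eta n/\delta=5\delta n$. This proves (4).

Under Rule 1, $Q_{Z_{i-1}}(v_i)\ge\max_vQ(v)=W_k(U,c)$ for every $i$, which gives the last statement. ∎

## 4 Implementation and Approximation Ratio

We replace expectations by sample averages and future values by recursive estimates. For $0<\varepsilon<1$, set

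$$
D=1/\delta=\lceil30B^2/\varepsilon\rceil,\qquad L=\lceil\ln N\rceil,\qquad m=D^4L.
$$

Let $\chi=1$ for the spread objective and $\chi=0$ for a bounded objective. Arithmetic operations and coin tosses have unit cost.

**Algorithm 1: Plan$(U,c,k)$.**

1. If $k=0$ or $U=\emptyset$, return the value $\varphi(c)$.
2. Compute estimates $\hat w(s)$ of $w(s)=W_{k-1}(U,c+s)$ for $0\le s\le N$, as described below.
3. Let $\hat\sigma(v)$ be the average of $|C_v|$ over $6Nm$ percolation samples on $U$.
4. Put $Z_0=\emptyset$. For $i=0,\dots,n$:
   - Draw $m$ fresh percolation samples on $U$.
   - In each sample, give each cluster $C$ a label. Use the value of Plan$(U\setminus C,c+|C|,k-1)$ if $C$ meets $Z_i$, and $\hat w(|C|)$ otherwise.
   - Let $\ell_i(v)$ be the sample average of $\mathrm{label}(C_v)-\chi|C_v|$, and set
   $$\hat Q_i(v)=(1-p_v)\hat w(0)+p_v\bigl(\ell_i(v)+\chi\hat\sigma(v)\bigr).$$
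   - If $i<n$, let $v_{i+1}$ maximize $\hat Q_i$ and put $Z_{i+1}=Z_i\cup\{v_{i+1}\}$.
5. Return the value $\min_{i<n}\hat Q_i(v_{i+1})$ and a node of $Z_n$ that maximizes $\hat Q_n$.

For the spread objective, Step 2 calls Plan$(U,c,k-1)$ once and adds $s$ to its value.

For a bounded objective, Step 2 uses bisection. Extend $w$ and $\hat w$ by the value $0$ at $-1$ and the value $1$ at $N+1$, and start with the interval $[-1,N+1]$. Process an interval $[a,b]$ with $b-a\ge2$ as follows.

- If $\hat w(b)-\hat w(a)\le\delta$, give every interior point the estimate $\hat w(a)$.
- Otherwise let $s=\lfloor(a+b)/2\rfloor$. Set $\hat w(s)$ to the value of Plan$(U,c+s,k-1)$, clipped to $[\hat w(a),\hat w(b)]$, and process both halves.

The estimates are monotone, so at most $D$ intervals are split at each depth. There are thus at most $3LD$ calls. If every call has error at most $\Delta$, clipping preserves this bound because $w$ is monotone. The filled points then have error at most $\Delta+\delta$.

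**Lemma 5.** For $U\neq\emptyset$ and $1\le k\le B$, with probability at least $1-\delta$, Plan$(U,c,k)$ returns a value within $7k\delta\Lambda$ of $W_k(U,c)$ and a node $v$ with $Q(v)\ge W_k(U,c)-28k\delta\Lambda$.

*Proof.* We first control the sampling. Consider an average $\ell_i(v)$ with every label replaced by the exact value that it estimates. Conditional on all earlier draws, its terms are independent and lie in an interval of length $\Lambda$. By Hoeffding's inequality, it misses its mean by more than $\delta\Lambda$ with probability at most $2\exp(-2D^2L)$. Since $1\le|C_v|\le N$, Chernoff's inequality gives the same bound for the event $|\hat\sigma(v)-\sigma_U(v)|>\delta\sigma_U(v)$.

Each call makes at most $3LD+(n+1)mn\le D^{33}L$ recursive calls and computes at most $(n+2)N$ averages. The probability that any average in the recursion is inaccurate is therefore at most

$$
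D^{15}N(D^{33}L)^B\exp(-2D^2L)\le\exp(50BL\ln D-2D^2L)\le\exp(-D^2L)\le\delta,
$$

where we used $B\le D/30$.

Assume that all averages are accurate, and use induction on $k$. Calls that stop at Step 1 are exact. With exact labels and expectations, Step 4 computes $Q_{Z_i}$. Recursive estimates enter as a convex combination and contribute error at most $7(k-1)\delta\Lambda$. Sampling in $\ell_i$ adds $\delta\Lambda$. A further $\delta\Lambda$ comes from bisection if $\chi=0$, or from $p_v\hat\sigma(v)$ and (2) if $\chi=1$. Thus, for all $i$ and $v$,

$$
|\hat Q_i(v)-Q_{Z_i}(v)|\le\xi:=(7k-5)\delta\Lambda.
$$

Write $W=W_k(U,c)$. Since $Q_{Z_i}\ge Q$, we have $\hat Q_i(v_{i+1})\ge W-\xi$ for every $i<n$. Theorem 1 holds for arbitrary sequences, so some $i<n$ satisfies

$$
\hat Q_i(v_{i+1})\le Q(v_{i+1})+5\delta\Lambda+\xi\le W+7k\delta\Lambda.
$$

This proves the claim about the value. For the same $i$, we obtain $Q(v_{i+1})\ge W-2\xi-5\delta\Lambda$. Since $Q_{Z_n}=Q$ on $Z_n$, the returned node is worse by at most $2\xi$. Finally, $4\xi+5\delta\Lambda\le28k\delta\Lambda$. ∎

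Our strategy calls Plan on the current state before every attempt and tries the node that it returns.

**Theorem 2.** In every symmetric DIC network, this strategy has expected value at least $(1-\varepsilon)\mathrm{OPT}$ for the spread objective, and at least $\mathrm{OPT}-\varepsilon$ for every bounded objective. Its total running time is

$$
(2B/\varepsilon)^{O(B)}\,N^2(N+|E|).
$$

*Proof.* Along the campaign, $W_k(U,c)$ starts at $\mathrm{OPT}$ and ends at the utility obtained. By (1), trying $v$ lowers it in expectation by $W_k(U,c)-Q(v)$, which never exceeds $\Lambda$. By Lemma 5, the total expected loss is at most $B(28B+1)\delta\Lambda\le\varepsilon\Lambda$.

One decision involves $O((D^{33}L)^B)$ calls. Each call draws $O((n+N)m)$ samples and processes each in time $O(N+|E|)$. The total time is $D^{O(B)}L^{B+1}N(N+|E|)$. The stated bound follows from $L^{B+1}\le(B+1)!\exp(L)\le3(B+1)!\,N$. ∎

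## 5 Lower Bounds

We use the randomized Gap Exponential Time Hypothesis (Gap-ETH). It states that, for 3-CNF formulas with linearly many clauses, exponential time is needed to distinguish satisfiable formulas from those in which every assignment violates some fixed fraction of the clauses.

Symmetry is needed in Theorem 2. Encode a set system by edges of probability one from sets to their elements, with $p_v=1$ on sets and $p_v=0$ on elements. Adaptivity is irrelevant in this deterministic network. After replicating the elements, the spread objective becomes maximum coverage. Under Gap-ETH, that problem has no $(1-1/e+\varepsilon)$-approximation in time $f(B)N^{o(B)}$ [16].

We next show that symmetry does not remove the exponential dependence on $B$.

**Theorem 3.** There is an $\varepsilon_0>0$ for which the following holds, even in symmetric networks with all $p_v=1$ and a single constant edge probability. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time strategy has ratio $1-\varepsilon_0$ for AIM. Under Gap-ETH, no strategy running in time $2^{o(B)}N^{O(1)}$ has this ratio.

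*Proof.* For some $\alpha>0$, it is NP-hard to distinguish whether a cubic graph $H$ on $h$ vertices has an independent set of size $B$, or none larger than $(1-\alpha)B$ [17, 18]. These reductions have linear size, so the task takes time $2^{\Omega(h)}$ under Gap-ETH. Every cubic graph has an independent set of size at least $h/4$, so we may assume $h/4\le B\le h$.

Let $r$ be a large integer constant. Replace each edge of $H$ by $r^4$ paths of length two, and give all new edges probability $r^{-3}$. Call the old vertices *hubs* and the new ones *middle nodes*. The constants in $O(\cdot)$ below do not depend on $r$.

The expected number of open paths from a hub is at most $(3r^{-2})^j$ for length $2j$, and at most $3r(3r^{-2})^j$ for length $2j+1$. In any residual network, a hub therefore has influence at most

$$
\Gamma=\frac{1+3r}{1-3r^{-2}}=1+3r+9r^{-1}+3r^{-2}+O(r^{-3}).
$$

If at least $r/2$ of its neighbors are already active, the missing paths of length one lower this bound to $\Gamma-r^{-2}/2$. A middle node has influence at most $1+2r^{-3}\Gamma$, which is smaller still.

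*Suppose that $I$ is an independent set of size $B$.* Seed $I$. We count four disjoint kinds of active nodes.

- The set $I$ contributes $B$.
- Middle nodes with an open edge to $I$ contribute $3rB$ in expectation.
- Let $w\notin I$ be a hub with $j_w\ge1$ neighbors in $I$ in the graph $H$. It has an open two-edge path to $I$ with probability $j_wr^{-2}-O(r^{-4})$. This estimate remains true if one such path is excluded.
- A middle node $y$ adjacent to such a $w$ is active if $wy$ is its only open edge and $w$ has an open two-edge path to $I$ that avoids $y$. Summing over the $3r^4$ choices of $y$ gives $3j_wr^{-1}-O(r^{-3})$.

Since $\sum_wj_w=3B$, we obtain $\mathrm{OPT}\ge B(\Gamma-O(r^{-3}))$.

*Suppose that every independent set has size at most $(1-\alpha)B$.* Call a step *good* if it seeds a hub with fewer than $r/2$ active neighbors. The seeded hubs with no previously seeded neighbor in $H$ form an independent set. Any other good step seeds a hub $v$ after some neighbor $u$ in $H$. In that case, fewer than $r/2$ of the edges from $u$ to the middle nodes between $u$ and $v$ are open.

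For each of the $3h$ ordered pairs $(u,v)$, this event has probability at most $\exp(-r/8)$. For large $r$, the expected number of good steps is thus at most $(1-\alpha/2)B$. Summing the conditional expected gains gives $\mathrm{OPT}\le B(\Gamma-\alpha r^{-2}/4)$.

For a sufficiently large fixed $r$, the two values differ by a constant factor. Choose $\varepsilon_0$ below half of the relative gap. Since $N/B$ is bounded by a constant, a constant number of simulations of a strategy with ratio $1-\varepsilon_0$ distinguishes the two cases with bounded error. ∎

## 6 Conclusion and Future Work

In a symmetric network, examining one node also evaluates every node that shares its cluster, and only a small fraction of many distinct clusters can substantially harm the rest of the campaign. Lazy evaluation therefore applies to the optimal adaptive strategy. It yields an approximation scheme for AIM and for objectives that are not submodular.

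The result is theoretical. The exponent in $n=\delta^{-14}$ makes the stated parameters impractical, and we have run no experiments. A sharper form of Lemma 2 would lower this exponent directly. It also remains open whether the factor $\log B$ in the exponent of the running time can be removed.

Finally, our candidate set is rebuilt at each decision, whereas H-Greedy fixes one list before the campaign begins. We do not know whether every symmetric network has a single list, of size depending only on $B$ and $\varepsilon$, that supports an adaptive strategy with ratio $1-\varepsilon$.
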